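# Exact Detection Thresholds and Forecast Errors for Large Gaussian Reduced-Rank Matrix Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reduced-rank matrix autoregression $X_t=A_1X_{t-1}A_2'+E_t$ when its two dimensions and its length grow proportionally. The errors are Gaussian with a separable covariance. The standardized coefficient matrices have arbitrary fixed ranks and are fixed up to unknown rotations. A finite-dimensional variational problem gives the exact critical length for detection. Below it, no test against white noise has nontrivial minimax power. Above it, both error probabilities can tend to zero. Outside a countable set of length-to-dimension ratios, the same problem gives the limiting minimax errors for forecasting, for the coefficient spaces and, under a commutation condition, for $A_2\otimes A_1$. The threshold is attained without knowledge of the ranks, coefficients or covariance. So is the forecast error, up to an arbitrarily small fraction of the sample and an event of vanishing probability. We make no claim that the optimal procedures run in polynomial time.

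**Keywords:** Forecasting; Matrix time series; Minimax risk; Phase transition; Reduced-rank regression

## 1 Introduction

Chen, Xiao and Yang (2021) introduced a bilinear autoregression for series of $d_1\times d_2$ matrices. To handle large matrices, Xiao, Han, Chen and Ampadu-Kissi (2026) required both coefficient matrices to have low rank, which gives the RRMAR model. Their theory keeps $d_1$ and $d_2$ fixed, and they name diverging dimensions as the main open problem. They point out that stationarity limits the signal-to-noise ratio, and they expect consistency to need further structure such as sparsity. The underlying question is how long a series must be before its dynamics can be learned, and how well they can then be learned.

The published high-dimensional results give orders of magnitude. Li and Xiao (2021) obtain convergence rates for least squares in tensor autoregressions, and Wang, Zheng and Li (2024) treat transition tensors of low Tucker rank. Xu, Sarkar, Khare and Michailidis (2026) bound the error of a nuclear norm estimator when $T\gtrsim d_1+d_2$, assuming that $\|A_i\|_F^2$ is of order $d_i\|A_i\|^2$. Luo and Zhang (2024) obtain optimal rates in the related regression with independent samples. These bounds neither locate the point at which learning becomes possible nor identify the best attainable error.

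We determine both for Gaussian errors and fixed ranks, when $T$, $d_1$ and $d_2$ are proportional. In this regime the number of scalar series is of order $T^2$.

1. There is an explicit critical length. A shorter series with randomly oriented coefficients is asymptotically indistinguishable from white noise, and a longer one is perfectly distinguishable. The estimation accuracy jumps at this length.
2. For all but countably many length-to-dimension ratios, the minimax forecast error has an explicit limit. It comes from the linear prediction of a time series of fixed dimension.
3. Detection and forecasting can have very different thresholds. In a $d\times d$ example of rank $k$ with orthogonal loading and composition spaces, strong dynamics are detected from a small fraction of $d/k$ observations. Yet no forecast improves on zero when $T\le d/k$, however large the fixed signal strength.

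The results also cover several lags, several terms, matrix factor models with Gaussian factors of bounded strength, and tensor time series.

The closest methods come from spiked tensor models, where the data are a low-rank signal plus independent noise. Limits of the mutual information were found by Lesieur et al. (2017), Barbier, Macris and Miolane (2017) and Chen, Mourrat and Xia (2022). Jagannath, Lopatto and Miolane (2020) give a sharp detection threshold. Models with an independent Gaussian design are treated by Barbier et al. (2019), Luneau and Macris (2020) and Chen and Xia (2023). An autoregression has neither form, because the same errors serve as noise and as later regressors.

We follow the Hamilton–Jacobi approach of Mourrat (2020) and the convex selection principle of Chen, Mourrat and Xia (2022). That principle needs joint convexity, which they obtain from the signal-plus-noise structure. Our main technical step, Lemma 9, derives joint convexity from the limiting equation itself. Further arguments then pass from information to forecasts and tests.

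Section 2 describes the model and Section 3 the variational problem. Section 4 states the limits. Section 5 treats unknown ranks and covariances, and Section 6 works out two examples. The proofs are in Appendix I, and tensors are treated in Appendix II.

### 1.1 Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\preceq$ is the positive semidefinite order. For pairs of matrices, the order applies to each component and inner products are summed. We write $\mathrm{KL}$, $\mathrm{TV}$ and $\mathcal I$ for Kullback–Leibler divergence, total variation distance and mutual information. Constants $C$ do not depend on the dimensions.

## 2 Reduced-Rank MAR Model in High Dimensions

Let $X_1,\dots,X_T$ be observed from the stationary solution of
$$
X_t=A_1X_{t-1}A_2'+E_t,\qquad \operatorname{rank}(A_i)=k_i\ge1,\qquad \rho(A_1)\rho(A_2)<1, \tag{1}
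$$
where $\rho(\cdot)$ is the spectral radius and the $\mathrm{vec}(E_t)$ are i.i.d. $N(0,\Sigma_2\otimes\Sigma_1)$. Until Section 5 the $\Sigma_i$ are known. Replacing $X_t$ by $\Sigma_1^{-1/2}X_t\Sigma_2^{-1/2}$, we then take $\Sigma_i=I$.

Let $W_i$ be a $d_i\times r_i$ orthonormal basis of $\mathrm{col}(A_i)+\mathrm{col}(A_i')$, so that $r_i\le2k_i$. Then $A_i=W_ia_iW_i'$ for an $r_i\times r_i$ matrix $a_i$, which we call the *core*. Put $W=W_2\otimes W_1$, $r=r_1r_2$ and $\phi=a_2\otimes a_1$. The vector $x_t=\mathrm{vec}(X_t)$ can be written as
$$
x_t=Wz_t+(I-WW')\xi_t. \tag{2}
$$
Here the $\xi_t$ are i.i.d. $N(0,I)$, and $z_t$ is an independent $r$-dimensional VAR(1) process with coefficient $\phi$ and identity innovation covariance.

Most of our results need only (2) and the following conditions.

**(C1)** $z_t$ is a fixed, centered, stationary Gaussian process. Its autocovariances are $\Gamma_j=\mathbb Ez_{t+j}z_t'=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm ij\omega}f(\omega)\,d\omega$, where $f$ is continuous, $f\not\equiv I$, and $\kappa^{-1}I\preceq f\preceq\kappa I$.

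**(C2)** As $d\to\infty$, $d_i/d\to\delta_i\in(0,\infty)$ and $T/d\to\alpha\in(0,\infty)$.

Every stationary model (1) with fixed cores satisfies (C1). The unknown parameter is $(W_1,W_2)$, which ranges over all pairs of orthonormal matrices.

**Remark 1.** A causal model with several lags or terms has the form (2) if $W_i$ spans the column and row spaces of all coefficients in mode $i$. So does the factor model $X_t=W_1F_tW_2'+E_t$ of Wang, Liu and Chen (2019), when $F_t$ is Gaussian, independent of the errors, and has a fixed continuous spectral density. In that case $f\succeq I$. For (1) we have $\int\log\det f=0$, so $f-I$ must have negative eigenvalues. Thus (1) is never an independent signal added to unit white noise.

## 3 The Variational Problem

Let $\mathcal Q$ be the set of pairs $q=(q_1,q_2)$ of symmetric $r_i\times r_i$ matrices with $0\preceq q_i\prec I$. For $q$ in the closure of $\mathcal Q$, put $\bar q=q_2\otimes q_1$ and define the *attenuated process*
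$$
y_t=\bar q^{1/2}z_t+(I-\bar q)^{1/2}\zeta_t,
$$
where $\zeta_t$ is independent standard Gaussian white noise. Its spectral density is $f_q=I+\bar q^{1/2}(f-I)\bar q^{1/2}$.

Let $\Gamma(q)$ be the covariance of $y_t$, and $\Omega(q)$ the covariance of its one-step prediction error given the infinite past. Define
$$
V(q)=\operatorname{tr}\{\Gamma(q)-\Omega(q)\},\qquad 
c(q)=-\sum_{i=1}^2\frac{\delta_i}{2}\{\operatorname{tr}q_i+\log\det(I-q_i)\},
$$
and
$$
\begin{aligned}
\Psi(q)&=\tfrac12\big[\operatorname{tr}\{\Gamma(q)-I\}-\log\det\Omega(q)\big]\\
&=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\operatorname{tr}[\bar q(f-I)]-\log\det[I+\bar q(f-I)]\Big)d\omega .
\end{aligned}\tag{3}
$$
The second equality is the Kolmogorov–Szegő formula (Wiener and Masani, 1957). Thus $V(q)$ is the predictable variance of $y_t$, and $\Psi(q)$ is its divergence rate from white noise. Finally, set
$$
F(\alpha)=\max_{q\in\mathcal Q}\{\alpha\Psi(q)-c(q)\},\qquad 
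\alpha_c=\inf_{q\in\mathcal Q:\,\Psi(q)>0}\frac{c(q)}{\Psi(q)}. \tag{4}
$$
The matrix $q_i$ measures how much of $W_i$ has been learned, from nothing at $q_i=0$ to everything at $q_i=I$.

## 4 Asymptotics

Let $P_W$ be the law of $X_1,\dots,X_T$, and $P$ its average over independent, uniformly distributed $W_1,W_2$. Let $P_0$ be the law of standard Gaussian white noise.

**Theorem 1.** *Assume (2), (C1) and (C2).*

(i) *$\mathrm{KL}(P\|P_0)/d\to F(\alpha)$.*

(ii) *The maximizers in (4) have a greatest element $q^*=q^*(\alpha)$ in the order $\preceq$. It is the only maximizer for all but countably many $\alpha$.*

(iii) *$0<\alpha_c<\infty$. We have $q^*=0$ for $\alpha<\alpha_c$, while $\liminf_{\alpha\downarrow\alpha_c}\|q_i^*\|>0$ for both $i$. As $\alpha\to\infty$, $V(q^*)\to V(I)$.*

We call $\alpha$ *regular* if the maximizer is unique.

**Theorem 2.** *Assume (2), (C1) and (C2).*

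(i) *If $\alpha<\alpha_c$, then $\mathrm{TV}(P,P_0)\to0$. Hence the smallest power of any test over $(W_1,W_2)$ exceeds its size by at most $o(1)$.*

(ii) *If $\alpha>\alpha_c$, the test that rejects when $\log(dP/dP_0)>\sqrt T$ has size tending to zero and power tending to one, uniformly in $(W_1,W_2)$.*

Next consider the minimax risks
$$
\begin{aligned}
R_{\rm for}&=\inf_{\hat X}\sup_W\mathbb E_W\|\hat X-\mathbb E_W(X_{T+1}\mid X_1,\dots,X_T)\|_F^2,\\
R_i&=\inf_{\hat\Pi}\sup_W\mathbb E_W\|\hat\Pi-W_iW_i'\|_F^2,\\
R_{\rm coef}&=\inf_{\hat\Phi}\sup_W\mathbb E_W\|\hat\Phi-A_2\otimes A_1\|_F^2 .
\end{aligned}
$$
The first is the excess mean squared forecast error. The last is defined for model (1) only.

**Theorem 3.** *Assume (2), (C1) and (C2), and let $\alpha$ be regular.*

(i) *$R_{\rm for}\to V(I)-V(q^*)$.*

(ii) *$R_i\to r_i-\|q_i^*\|_F^2$ for $i=1,2$.*

(iii) *In model (1), if the orthogonal projection onto $\mathrm{col}(q_2^*\otimes q_1^*)$ commutes with $\Gamma_0$, then*
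$$
R_{\rm coef}\to\prod_{i=1}^2\|a_i\|_F^2-\prod_{i=1}^2\operatorname{tr}(a_i'q_i^*a_iq_i^*).
$$
*All three expressions are asymptotic lower bounds for every $\alpha$, without the commutation condition.*

**Remark 2.** The zero forecast has limiting risk $V(I)$, so the best gain over it is $V(q^*)$. The minimax forecast error decreases with $T$. By Theorem 1(iii), it therefore vanishes when $T/d\to\infty$, with no sparsity assumption. Since $q_i^*\prec I$, the spaces $\mathrm{col}(W_i)$ cannot be estimated consistently at any finite $\alpha$.

**Remark 3.** The commutation condition is automatic when $q_2^*\otimes q_1^*$ is zero or nonsingular. It also holds when both $A_i$ are symmetric, and when both satisfy $A_i^2=0$. The reason is that the greatest maximizer is invariant under $q_i\mapsto O_iq_iO_i'$ whenever the $O_i$ are orthogonal and $O_2\otimes O_1$ commutes with $\phi$. In the symmetric case, use sign changes of eigenvectors. In the other case, use sign changes of pairs of singular vectors, and the simultaneous sign change of all right singular vectors in both modes. In these bases the $q_i^*$ and $\Gamma_0$ are diagonal.

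## 5 Unknown Ranks and Covariances

The lower bounds above remain valid when the cores and the $\Sigma_i$ are unknown. The next result shows that the detection threshold and the forecast error can still be reached.

**Theorem 4.** *Consider (1) under (C2), with arbitrary positive definite $\Sigma_i$. Suppose that the matrices $\Sigma_i^{-1/2}A_i\Sigma_i^{1/2}$ have fixed cores. There are a test and, for each $\eta\in(0,1)$, a forecast $\hat X$ that use only the data and independent randomization. For all ranks and cores, they have the following properties uniformly in $W_i$ and $\Sigma_i$.*

(i) *The rejection probability tends to zero under separable Gaussian white noise, and to one if $\alpha>\alpha_c$.*

(ii) *For an event $\mathcal E$ of probability tending to one,*
$$
\limsup\mathbb E\Big[1_{\mathcal E}\big\|\Sigma_1^{-1/2}(\hat X-A_1X_TA_2')\Sigma_2^{-1/2}\big\|_F^2\Big]\le V(I)-V\big(q^*((1-\eta)\alpha)\big).
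$$

At a regular $\alpha$, this bound tends to the limit in Theorem 3(i) as $\eta\to0$. The procedures standardize the data using $\lceil\sqrt d\rceil$ observations, and then average the likelihood over ranks, cores and orientations.

## 6 Examples

Let $d_1=d_2=d$ and $k_1=k_2=k$. Write $\beta=k\alpha=\lim kT/d$, $\beta_c=k\alpha_c$ and $\chi(u)=-u-\log(1-u)$.

**Corollary 5.** (i) *Let $A_1=W_1W_1'$ and $A_2=\rho W_2W_2'$ with $0<|\rho|<1$. Put $s=\rho^2/(1-\rho^2)$ and*
$$
\sigma^2(p)=\tfrac12\Big[1+(1-p)\rho^2+\sqrt{\{1+(1-p)\rho^2\}^2-4(1-p)^2\rho^2}\Big].
$$
*Then $q_i^*=uI$, where $u$ is the largest maximizer on $[0,1)$ of*
$$
\frac\beta2\{su^2-\log\sigma^2(u^2)\}-\chi(u).
$$
*At regular $\alpha$,*
$$
R_{\rm for}\to k^2\{s(1-u^2)+\sigma^2(u^2)-1\},\qquad R_{\rm coef}\to k^2\rho^2(1-u^4).
$$
*Moreover $s\beta_c\ge1$. As $|\rho|\to1$, $s\beta_c\to1$. As $\rho\to0$, $s\beta_c\to\min_u2\chi(u)/u^4\approx3.95$.*

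(ii) *Let $A_1=U_1V_1'$ and $A_2=\lambda U_2V_2'$, where $\lambda>0$ and $W_i=[U_i,V_i]$ is orthonormal. Then $q_i^*=\mathrm{diag}(uI,vI)$, where $(u,v)$ is the greatest maximizer on $[0,1)^2$ of*
$$
\frac\beta2\Big[\lambda^2u^2-\log\{1+\lambda^2u^2(1-v^2)\}\Big]-\chi(u)-\chi(v).
$$
*At regular $\alpha$, both $R_{\rm for}$ and $R_{\rm coef}$ tend to $k^2\lambda^2(1-u^2v^2)$. As $\lambda\to\infty$, $\lambda^2\beta_c\to1$. If $\beta\le1$, then $v=0$ and the zero forecast is asymptotically minimax for every $\lambda$. If $\beta>1$, then $uv>0$ for all large $\lambda$.*

In (i), $s$ is the scalar signal-to-noise ratio discussed by Xiao et al. (2026). The critical length is about $3.95\,d/(ks)$ for weak dynamics and $d/(ks)$ for persistent dynamics. Forecasts become useful as soon as detection is possible.

In (ii), a strong signal produces three phases. The series is indistinguishable from noise for $\beta<\beta_c$. For $\beta_c<\beta\le1$ it is detectable, but $q^*$ vanishes on the composition directions $V_i$ and forecasting gains nothing. Useful forecasts require $\beta>1$.

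## 7 Conclusion

For Gaussian RRMAR models of fixed rank with proportional dimensions and length, the problem (4) determines when the dynamics can be detected. At regular ratios it also determines how well the series can be forecast. The answer depends on the whole spectral density of the core, including the angles between loading and composition spaces.

Several questions remain open. We have not determined the coefficient risk when the commutation condition fails, nor the threshold for distinguishing two nonzero ranks. Non-Gaussian errors and growing ranks are not covered. By analogy with spiked tensors, polynomial-time methods may need much longer series.

## Appendix I: Proofs

Throughout, $W_1$ and $W_2$ are independent and uniformly distributed. Rotating the rows and columns of the data by independent Haar matrices makes the risk of any procedure constant and equal to its Bayes risk. Minimax and Bayes risks therefore coincide.

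We use an auxiliary experiment. Let $S$ be an $nr\times nr$ covariance matrix with eigenvalues in $[\kappa^{-1},\kappa]$, where $n\le Cd$. Draw $z=(z_1,\dots,z_n)\sim N(0,S)$ and form $x=(x_1,\dots,x_n)$ by (2). For $h=(h_1,h_2)\succeq0$ in a bounded set, observe also $Y=(Y_1,Y_2)$, where
$$
Y_i=\sqrt{2d}\,W_ih_i^{1/2}+\Xi_i
$$
and the $\Xi_i$ are independent standard Gaussian matrices.

Write $W'x=(W'x_t)_{t\le n}$, and let $g_S$ be the density of $N(0,S)$ with respect to $N(0,I)$. The likelihood ratios against pure noise are
$$
L_W=g_S(W'x)\exp\sum_i\big\{\sqrt{2d}\,\langle Y_i,W_ih_i^{1/2}\rangle-d\operatorname{tr}h_i\big\},\qquad L=\int L_W\,dW .
$$
In integrals, conditioning and mutual informations, $W$ stands for the pair $(W_1,W_2)$. Define
$$
K(S,h)=\mathbb E\log L=\mathrm{KL}\{N(0,S)\|N(0,I)\}+d\sum_i\operatorname{tr}h_i-\mathcal I(W;x,Y).
$$
Let $M_i=\mathbb E(W_i\mid x,Y)$ and $M=M_2\otimes M_1$. Let $\tilde W$ be an independent posterior draw, so that $W$ and $\tilde W$ are conditionally i.i.d.

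We use the following fact (Reeves, Pfister and Dytso, 2018). For a bounded random vector $w$ and independent standard Gaussian $\xi$, the function $J\mapsto\mathcal I(w;J^{1/2}w+\xi)$ is concave on positive semidefinite matrices. Its gradient is half the expected posterior covariance. Applied conditionally on $x$, this shows that
$$
K(S,\cdot)\text{ is convex},\qquad \nabla_{h_i}K=d\,\mathbb EM_i'M_i . \tag{5}
$$
The gradient is nondecreasing in the order $\preceq$, because a larger $h$ is equivalent to additional observations.

**Lemma 6.** (i) *$\operatorname{Var}(\log L)\le Cd$.* (ii) *For two such covariance matrices, $|K(S,h)-K(\check S,h)|\le C\|S-\check S\|_*$.*

*Proof.* We have
$$
\nabla_x\log L=\mathbb E[(I_n\otimes W)(I-S^{-1})z\mid x,Y],\qquad \nabla_{Y_i}\log L=\sqrt{2d}\,M_ih_i^{1/2}.
$$
Their expected squared norms are at most $Cd$. By invariance, the law of $\log L$ given $W$ does not depend on $W$. The Gaussian Poincaré inequality, applied given $W$, proves (i).

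For (ii), differentiate $K$ in a direction $\dot S$. The term from differentiating $L$ itself vanishes, since $L$ integrates to one. Gaussian integration by parts gives the remaining term:
$$
\dot K=\tfrac12\mathbb E\big\langle\dot SS^{-1}z,\ (I_n\otimes W'\tilde W)(I-S^{-1})\tilde z\big\rangle,\qquad \tilde z=\tilde W'x\sim N(0,S).
$$
By linearity it suffices to bound this for $\dot S=vv'$ with $\|v\|=1$. The entries of $W'\tilde W$ have modulus at most one, so
$$
|\dot K|\le\sum_{j,l\le r}\mathbb E\big[|v'S^{-1}z|\,|v'(I_n\otimes e_je_l')(I-S^{-1})\tilde z|\big]\le C
$$
by Cauchy–Schwarz. Integrate along the segment from $S$ to $\check S$. ∎

The next lemma is an overlap concentration result of the kind in Mourrat (2020) and Barbier (2021). Its covariance bound uses an idea of El Alaoui and Montanari (2022).

**Lemma 7.** *Let $h\succ0$ and $0<\epsilon,\tau\le1$. Suppose that $\|\nabla K(S,\check h)/d-q\|\le\epsilon$ whenever $h\preceq\check h\preceq h+\tau I$. Then each of $M_i'M_i$, $W_i'M_i$ and $W_i'\tilde W_i$ is within $C(\epsilon+\tau^{-2}d^{-1})^{1/2}$ of $q_i$ in $L^2$.*

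*Proof.* Fix a pair $0\preceq b\preceq I$. For $0\le s\le\tau$, observe in addition
$$
B_i(s)=\sqrt{2d}\,sW_ib_i^{1/2}+\text{standard Brownian motion}.
$$
By sufficiency, the experiment at time $s$ is the one with parameter $h+sb$. The posterior mean $M_i(s)$ is a martingale. Hence (5) gives $\mathbb E\|M_i(s)-M_i\|_F^2\le C\epsilon$.

By Itô's formula,
$$
\log L(\tau)-\log L(0)=d\int_0^\tau\sum_i\langle M_i(s)'M_i(s),b_i\rangle\,ds+\mathcal M,
$$
where $\mathcal M$ is a martingale term of variance at most $Cd$. By Lemma 6(i), the time average of the integrand has variance at most $C\tau^{-2}d^{-1}$. Its mean is within $C\epsilon$ of $\langle q,b\rangle$. It is also within $C\epsilon^{1/2}$ in $L^2$ of the integrand at $s=0$. Finitely many choices of $b$ span all symmetric pairs, which proves the claim for $M_i'M_i$.

Now take $b=I$. The observation $B_i(\tau)$ estimates any unit linear functional of $W_i$ with error variance $1/(2d\tau)$. The law of total variance gives
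$$
\|\operatorname{Cov}(\mathrm{vec}\,W_i\mid x,Y)\|\le\frac1{2d\tau}+\mathbb E\big[\|M_i(\tau)-M_i\|_F^2\mid x,Y\big].
$$
The left side bounds the conditional second moment of each entry of $(W_i-M_i)'M_i$ and $W_i'(\tilde W_i-M_i)$. The other two claims follow. ∎

Let $S_\ell$ be the covariance matrix of $\ell$ consecutive values of the process in (C1). Let $P_W^\ell$ and $P_0^\ell$ denote laws of $\ell$ observations. Let $\ell\Psi_\ell(q)$ be the divergence of $\ell$ consecutive values of the attenuated process from white noise.

If $\Omega_j(q)$ is the prediction error covariance from $j$ lags, then
$$
2\Psi_\ell(q)=\operatorname{tr}\{\Gamma(q)-I\}-\ell^{-1}\sum_{j=0}^{\ell-1}\log\det\Omega_j(q).
$$
Since $\Omega_j\downarrow\Omega$, Dini's theorem shows that $\Psi_\ell\uparrow\Psi$ uniformly.

**Lemma 8.** *Fix $\ell$ and $0\preceq q\preceq I$. Let $\mu$ be a random law for $W$. As $\mathbb E\iint\|W'\tilde W-\bar q\|^2\,d\mu\,d\mu\to0$, we have, uniformly in the dimensions,*
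$$
\mathbb E\,\mathrm{KL}\Big(\int P_W^\ell\,d\mu\,\Big\|\,P_0^\ell\Big)\to\ell\Psi_\ell(q).
$$

*Proof.* For a density $g$ with respect to a standard Gaussian law, write $\mathrm{Ent}(g)=\mathbb E_0(g\log g)$. For such a density on $\mathbb R^{\ell r}$, put
$$
g_\mu(x)=\int g(W'x)\,d\mu,\qquad g_q(y)=\mathbb E_\zeta\, g\big(\bar q^{1/2}y+(I-\bar q)^{1/2}\zeta\big),
$$
where the matrices act at each time. When $g=g_{S_\ell}$, the function $g_q$ is the density of the attenuated process. We must therefore show that $\mathbb E\,\mathrm{Ent}(g_\mu)\to\mathrm{Ent}(g_q)$.

First let $g$ be bounded and continuous. Take independent draws $W^{(1)},\dots,W^{(p)}$ from $\mu$. Under $P_0^\ell$, the vectors $W^{(j)\prime}x$ are standard Gaussian with cross-covariances $I_\ell\otimes W^{(j)\prime}W^{(l)}$. Thus $\mathbb E_0\prod_jg(W^{(j)\prime}x)$ is a bounded continuous function of these overlaps. It equals $\mathbb E_0g_q^p$ when all overlaps with $j\ne l$ equal $\bar q$. Hence $\mathbb E\,\mathbb E_0g_\mu^p\to\mathbb E_0g_q^p$ for each $p$. Uniform polynomial approximation of $u\log u$ proves the claim for this $g$.

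For $g=g_{S_\ell}$, write $g=(1-\epsilon)g_1+\epsilon g_2$, where $g_1,g_2$ are densities and $(1-\epsilon)g_1=\min(g,B)$. The $\mathrm{Ent}$ of a two-component mixture differs from the weighted average of the two values by at most the binary entropy of $\epsilon$. The maps $g\mapsto g_\mu$ and $g\mapsto g_q$ are linear and do not increase $\mathrm{Ent}$. Since $\mathrm{Ent}(g)<\infty$, the quantities $\epsilon$, $\epsilon\,\mathrm{Ent}(g_1)$ and $\epsilon\,\mathrm{Ent}(g_2)$ tend to zero as $B\to\infty$. Replacing $g$ by $g_1$ therefore causes an error that tends to zero uniformly in $\mu$. ∎

**Lemma 9.** *Let $\mathcal C$ be an open convex subset of a Euclidean space. Let $G(t,h)$ be Lipschitz on $(0,\infty)\times\mathcal C$ and convex in $h$. If $\partial_tG=H(\nabla_hG)$ almost everywhere for a continuously differentiable $H$, then $G$ is jointly convex.*

*Proof.* Put $u=\nabla_hG$, and take further derivatives in the sense of distributions. Convexity and the Lipschitz bound make $D_hu=(\partial_j\partial_lG)$ a locally finite, positive semidefinite matrix of measures on $(0,\infty)\times\mathcal C$. Since $H$ is Lipschitz on bounded sets, $\partial_tu=D_hH(u)$ is also a locally finite measure. So $u$ has locally bounded variation in $(t,h)$.

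Vol'pert's chain rule (Ambrosio, Fusco and Pallara, 2000, Theorem 3.96) then gives
$$
D\{H(u)\}=\sum_jb_j\,Du_j
$$
for a bounded Borel vector field $b$. Off the jump set of $u$, $b$ is $\nabla H$ at the approximate limit of $u$. On the jump set, it is the average of $\nabla H$ over the segment between the two one-sided limits.

Applying this identity in the $h$ and $t$ directions yields
$$
\partial_l\partial_tG=\sum_jb_j\,\partial_j\partial_lG,\qquad 
\partial_t^2G=\sum_lb_l\,\partial_t\partial_lG=\sum_{j,l}b_jb_l\,\partial_j\partial_lG .
$$
The second derivative of $G$ in a fixed direction $(\tau,v)$ is therefore
$$
\sum_{j,l}(\tau b_j+v_j)(\tau b_l+v_l)\,\partial_j\partial_lG,
$$
which is a nonnegative measure. Hence $G$ is convex. ∎

### Proof of Theorem 1

We show that whenever $n/d\to t$,
$$
\frac{K(S_n,h)}d\to G(t,h):=\max_{q\in\mathcal Q}\{t\Psi(q)+\langle q,h\rangle-c(q)\}. \tag{6}
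$$
Part (i) is the case $h=0$.

*Step 1: independent blocks.* Fix $\ell$. Set $G_d(t,h)=K(I_p\otimes S_\ell,h)/d$ at $t=p\ell/d$, and interpolate linearly in $t$. By the chain rule for divergences, the slope in $t$ is
$$
\ell^{-1}\,\mathbb E\,\mathrm{KL}\Big(\int P_W^\ell\,d\mu\,\Big\|\,P_0^\ell\Big),
$$
where $\mu$ is the posterior after $p$ blocks. This lies in $[0,\Psi_\ell(I)]$. Together with (5), it makes the $G_d$ uniformly Lipschitz. Also $G_d(0,0)=0$. Let $G^\ell$ be a locally uniform subsequential limit. It is convex in $h$.

Suppose that $G^\ell$ is differentiable at an interior point $(t,h)$, with $\nabla_hG^\ell=q$. By convexity, $\nabla_hG_d(t_d,h_d)\to q$ whenever $(t_d,h_d)\to(t,h)$. For each $\epsilon$ there is thus a $\tau$ such that Lemma 7 applies, for large $d$, at all grid times within $\tau$ of $t$. Lemma 8 then shows, on letting $\epsilon\to0$, that
$$
\partial_tG^\ell=\Psi_\ell(\nabla_hG^\ell)
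$$
at $(t,h)$. The function $\Psi_\ell$ has a determinant form like (3), so it extends smoothly beyond the closure of $\mathcal Q$. By Lemma 9, $G^\ell$ is jointly convex.

*Step 2: the initial value.* Let $Z_i$ be $d_i\times r_i$ with i.i.d. $N(0,1/d_i)$ entries, and take $W_i=Z_i(Z_i'Z_i)^{-1/2}$. Then $\mathbb E\|W_i-Z_i\|_F^2\to0$.

Replace $W_i$ in $Y_i$ by $Z_i(s)=W_i+s(Z_i-W_i)$. The derivative in $s$ of the divergence of $Y_i$ from noise is
$$
2d\,\mathbb E\big\langle\mathbb E\{Z_i(s)\mid Y_i\}h_i,\ Z_i-W_i\big\rangle=o(d).
$$
At $s=1$ the observation is Gaussian. Therefore
$$
G^\ell(0,h)=\psi(h):=\sum_i\Big\{\operatorname{tr}h_i-\frac{\delta_i}2\log\det(I+2h_i/\delta_i)\Big\}.
$$
Direct calculation gives $\sup_{h\succeq0}\{\langle q,h\rangle-\psi(h)\}=c(q)$, attained at $h_i^q=\frac{\delta_i}2q_i(I-q_i)^{-1}$. The supremum is infinite if some $q_i$ has an eigenvalue equal to one.

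*Step 3: solving the equation.* This is the convex selection argument. At a point of differentiability $(t,h)$ with $h$-gradient $q$, the tangent plane lies below $G^\ell$. Evaluating it at time zero gives
$$
\psi(\check h)\ge G^\ell(t,h)-t\Psi_\ell(q)+\langle q,\check h-h\rangle\qquad\text{for all }\check h\succeq0.
$$
Hence $G^\ell(t,h)\le t\Psi_\ell(q)+\langle q,h\rangle-c(q)$.

Conversely, fix $0\prec q\prec I$ and take points of differentiability tending to $(0,h^q)$. Their $h$-gradients tend to $\nabla\psi(h^q)=q$. The limit of their tangent planes gives
$$
G^\ell(t,h)\ge\psi(h^q)+t\Psi_\ell(q)+\langle q,h-h^q\rangle=t\Psi_\ell(q)+\langle q,h\rangle-c(q).
$$
By continuity, $G^\ell$ equals the maximum in (6) with $\Psi_\ell$ in place of $\Psi$. This identifies every subsequential limit.

*Step 4: removing the blocks.* Let $\check S$ be block diagonal, with $\lfloor n/\ell\rfloor$ copies of $S_\ell$ and the identity in the remaining positions. The observations in those positions are pure noise and contribute nothing to $K$. We have
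$$
\|S_n-\check S\|_*^2\le nr\|S_n-\check S\|_F^2\le rn^2\sum_{j\in\mathbb Z}\min(1,|j|/\ell)\|\Gamma_j\|_F^2+C\ell n .
$$
The sum tends to zero as $\ell\to\infty$, because the $\Gamma_j$ are square summable. Lemma 6(ii) and the uniform convergence of $\Psi_\ell$ prove (6).

*Step 5: the maximizers.* Call $h\succ0$ *good* if $G(\alpha,\cdot)$ is differentiable there. Almost every $h$ is good. At a good point, the maximizer $q(h)$ in (6) is unique and equals the gradient. By convexity and Lemma 7, whenever $n/d\to\alpha$,
$$
M_i'M_i,\quad W_i'M_i,\quad W_i'\tilde W_i\ \to\ q_i(h)\quad\text{in }L^2. \tag{7}
$$
In particular, $q(h)$ is nondecreasing in $h$.

Fix a decreasing sequence of good points tending to zero. From now on, $h\downarrow0$ means along this sequence. The decreasing limit $q^*$ of $q(h)$ is a maximizer in (4).

Let $q$ be another maximizer, let $b\succ0$, and take $\epsilon$ with $\epsilon b\preceq h$. Monotonicity of the gradient in (5) gives
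$$
\epsilon\langle q,b\rangle\le G(\alpha,\epsilon b)-G(\alpha,0)\le\epsilon\langle q(h),b\rangle .
$$
So $q\preceq q^*$.

The convex function $F$ is differentiable outside a countable set. Where it is differentiable, all maximizers have $\Psi(q)=F'(\alpha)$, and hence the same value of $c$. Since $c$ is strictly increasing in the order $\preceq$, they all equal $q^*$. This proves (ii).

*Step 6: part (iii).* We have $\Psi(q)\le C\|q_1\|^2\|q_2\|^2$ and $c(q)\ge(\|q_1\|^2+\|q_2\|^2)/C$. So any $q\ne0$ with $\alpha\Psi(q)\ge c(q)$ satisfies $\|q_i\|^2\ge1/(C^2\alpha)$ for both $i$. This gives $\alpha_c>0$ and the jump. Also $\alpha_c<\infty$ because $\Psi(I)>0$. For $\alpha<\alpha_c$, the definition of $\alpha_c$ gives $q^*=0$.

As a function of $\bar q$, the integral (3) has gradient
$$
\frac1{4\pi}\int(f-I)\,\bar q^{1/2}f_q^{-1}\bar q^{1/2}\,(f-I)\,d\omega\succeq0 .
$$
Any limit point $q$ of $q^*(\alpha)$ as $\alpha\to\infty$ maximizes $\Psi$. Hence (3) is constant on the segment from $\bar q$ to $I$. Its derivative at $I$ then forces $(I-\bar q)(f-I)=0$. Thus $f_q=f$ and $V(q)=V(I)$.

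Finally, $V$ is continuous. Indeed $f_q$ is bounded below and depends continuously on $q$, uniformly in $\omega$, and the prediction error covariance is monotone and homogeneous in the spectral density. ∎

### Proof of Theorem 2

Here $L=dP/dP_0$. If $\alpha>\alpha_c$, Theorem 1 and Lemma 6 give $d^{-1}\log L\to F(\alpha)>0$ in probability under every $P_W$. Also $P_0(\log L>\sqrt T)\le e^{-\sqrt T}$. This proves (ii).

Let $\alpha<\alpha_c$. The quantity
$$
\mathbb E\|W_1'\tilde W_1\|_F^2=\mathbb E\|\mathbb E(W_1W_1'\mid x,Y)\|_F^2
$$
can only decrease when $Y$ is removed. By (7) and $q^*=0$, it tends to zero at $h=0$.

We combine this with a truncated second moment, in the spirit of Perry et al. (2018). For a small fixed $\tau$, put
$$
L^\circ=\int1\{\|W_1'\check W_1\|\le\tau\}\,L_{\check W}\,d\check W .
$$
The ratio $L^\circ/L$ is a posterior probability that tends to one.

Let $D=S_T-I$ and $J=I_T\otimes W'\check W$. When $\|J\|\le\tau$, the precision matrices of $P_W$ and $P_{\check W}$ have a sum that is at least $\{2-(1-\kappa^{-1})(1+\tau)\}I\succ I$. Gaussian integration then gives
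$$
\mathbb E_0L_WL_{\check W}=\det(I-DJDJ')^{-1/2}\le\exp\big\{r\kappa^2T\|W_1'\check W_1\|^2\|W_2'\check W_2\|^2\big\}.
$$
For independent uniform frames, each $d\|W_i'\check W_i\|^2$ has a bounded exponential moment of some fixed order. The exponent above therefore tends to zero in probability. On the truncation event it is at most $C\tau^2d\|W_2'\check W_2\|^2$. For small $\tau$, uniform integrability gives $\limsup\mathbb EL^\circ\le1$.

Let $\mathcal B=\{L^\circ\ge(1-\epsilon)L\}$, whose probability tends to one. Since $\mathbb EL^{-1}=1$,
$$
\mathbb E[1_{\mathcal B}(L+L^{-1}-2)]\le\epsilon/(1-\epsilon)+o(1).
$$
As $\epsilon$ is arbitrary, $L\to1$ in probability under $P$. Thus $\mathrm{TV}(P,P_0)=\mathbb E(1-L^{-1})_+\to0$. ∎

### Proof of Theorem 3

If a statistic $Z$ has second moment at most $B$ under two laws $Q_1$ and $Q_2$, then
$$
|\mathbb E_{Q_1}Z-\mathbb E_{Q_2}Z|\le2\{B\,\mathrm{KL}(Q_1\|Q_2)\}^{1/2}. \tag{8}
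$$
This follows from Cauchy–Schwarz and $\int(\sqrt{dQ_1}-\sqrt{dQ_2})^2\le\mathrm{KL}(Q_1\|Q_2)$.

Write $x=(x_1,\dots,x_T)$. Let $m_W$, $m_Y$ and $m$ be the conditional means of $x_{T+1}$ given $(x,W)$, $(x,Y)$ and $x$, respectively. Each is a conditional mean of $Wz_{T+1}$, so its norm has bounded fourth moment. Moreover $\mathbb E\|m_W\|^2\to V(I)$.

*Step 1: increments.* The increment $\Delta_n(h)=K(S_{n+1},h)-K(S_n,h)$ is a constant minus the conditional entropy of $x_{n+1}$ given $x_1,\dots,x_n,Y$. By stationarity it is nondecreasing in $n$.

If the maximizer in (6) is unique, then $G(\cdot,h)$ is differentiable at $\alpha$. So when $n/d\to\alpha$, we have $\Delta_n(h)\to\Psi(q(h))$ for good $h$, and $\Delta_n(0)\to\Psi(q^*)$ for regular $\alpha$. For regular $\alpha$ and each fixed $p$, it follows that
$$
\lim_{h\downarrow0}\lim_{d\to\infty}\mathcal I(Y;x_{T+1},\dots,x_{T+p}\mid x)=\lim_{h\downarrow0}p\{\Psi(q(h))-\Psi(q^*)\}=0. \tag{9}
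$$

*Step 2: the forecast given $Y$.* Fix a good $h$ and an integer $\ell$, and put $q=q(h)$. In this step, compute $M$ from $Y$ and the observations up to time $T-\ell$. Choose $B$ with columns spanning $\mathrm{col}(\bar q)$ and $B'\bar qB=I$. Let $U$ be an orthonormal polar factor of $MB$. By (7), $U'W\to B'\bar q$ in probability.

For $t>T-\ell$, the noise $\xi_t$ is independent of $(U,W,z)$. Hence $(U'x_t)_{T-\ell<t\le T+1}$ converges in law, with bounded moments, to the attenuated process restricted to $\mathrm{col}(\bar q)$. On the orthogonal complement that process is independent white noise, which contributes nothing to $\Psi$ or $V$.

Apply the best $\ell$-lag predictor of the limit process to the $U'x_t$, and call the result $\hat y$. With $V_\ell(q)=\operatorname{tr}\{\Gamma(q)-\Omega_\ell(q)\}$,
$$
\mathbb E\|U\hat y\|^2\to V_\ell(q),\qquad \mathbb E\langle U\hat y,x_{T+1}\rangle\to V_\ell(q). \tag{10}
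$$

Consider the predictive law $Q=N(U\hat y,\ I+U(\Omega_\ell-I)U')$, where $\Omega_\ell$ is restricted to $\mathrm{col}(\bar q)$. Its expected log density ratio against $N(0,I)$, evaluated at $x_{T+1}$, tends to
$$
\tfrac12\big[\operatorname{tr}\{\Gamma(q)-I\}-\log\det\Omega_\ell(q)\big].
$$
This tends to $\Psi(q)$ as $\ell\to\infty$. For the true predictive law given $(x,Y)$, the same expectation is $\Delta_T(h)\to\Psi(q)$. The difference of the two expectations is the expected divergence of the true predictive law from $Q$. It therefore vanishes as $d\to\infty$ and then $\ell\to\infty$.

Apply (8) to $\langle v,x_{T+1}\rangle$, where $v$ is the unit vector along $m_Y-U\hat y$. Its second moment is bounded under both laws. We obtain $\mathbb E\|m_Y-U\hat y\|\to0$ in the same iterated limit. Bounded fourth moments and (10) now give $\mathbb E\|m_Y\|^2\to V(q(h))$.

*Step 3: lower bounds and part (i).* Each Bayes risk is the second moment of the target minus that of its posterior mean. Given $(x,Y)$, Step 2 and (7) show that the three posterior means have limiting second moments
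$$
V(q(h)),\qquad \|q_i(h)\|_F^2,\qquad \operatorname{tr}\{\phi'\bar q(h)\phi\,\bar q(h)\}.
$$
Removing $Y$ can only increase a Bayes risk. Letting $h\downarrow0$ proves all three lower bounds.

Assume from now on that $\alpha$ is regular. Let $\tilde Y$ be drawn from the law of $Y$ given $x$, conditionally independently of everything else. The information in (9) is the divergence between the laws of $(x,Y,\text{future})$ and $(x,\tilde Y,\text{future})$. Apply (8) to these laws, with $v$ the unit vector along $m_Y-m$. This gives $\mathbb E\|m_Y-m\|^2\to0$ as $d\to\infty$ and then $h\downarrow0$. Part (i) follows.

*Step 4: autocovariances.* Now compute $M$ from $(x,Y)$ and $\tilde M$ from $(x,\tilde Y)$. Expanding squares and using (7) shows that, for every fixed matrix $D$,
$$
\mathbb E(WDW'\mid x,Y)-MDM'\to0,\qquad \mathbb E(W_iW_i'\mid x,Y)-M_iM_i'\to0 \tag{11}
$$
in mean squared Frobenius norm.

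Put $D_j=\Gamma_j-1\{j=0\}I$ for $j\ge0$. Let $B$ be the matrix of unit Frobenius norm along $\mathbb E(WD_jW'\mid x,Y)-\mathbb E(WD_jW'\mid x)$. Apply (8) and (9) to
$$
Z=\big\langle B,\ x_{T+p+j}x_{T+p}'-1\{j=0\}I\big\rangle .
$$
To bound its second moment, write $x_t=\xi_t+W(z_t-W'\xi_t)$. Under both laws, $B$ is independent of the future $\xi_t$. The term involving only $\xi$ has second moment at most two. The other terms are products of vectors of fixed dimension with bounded fourth moments.

By (C1) the process $z_t$ is purely nondeterministic. So $\mathbb E(z_{T+p+j}z_{T+p}'\mid z_1,\dots,z_T)\to\Gamma_j$ in $L^2$ as $p\to\infty$, uniformly in $T$. Let $d\to\infty$, then $h\downarrow0$, then $p\to\infty$. We find that $Y$ has a vanishing effect on the posterior mean of $WD_jW'$. By (11), $MD_jM'-\tilde MD_j\tilde M'\to0$ in probability.

The norms of these differences, and of those in Step 5, are continuous functions of the bounded Gram matrices of $[M_i,\tilde M_i]$. Take any limit in law of these Gram matrices, as $d\to\infty$ and then $h\downarrow0$. It is realized by $2r_i\times r_i$ matrices that almost surely satisfy
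$$
M_i'M_i=\tilde M_i'\tilde M_i=q_i^*,\qquad M(f-I)M'=\tilde M(f-I)\tilde M'=:\Lambda(\omega). \tag{12}
$$

*Step 5: parts (ii) and (iii).* By Sylvester's determinant identity,
$$
\Psi(q^*)=\frac1{4\pi}\int\{\operatorname{tr}\Lambda-\log\det(I+\Lambda)\}\,d\omega .
$$
Replace $M_i$ by $(I+\epsilon J)M_i$ with $J$ symmetric. For small $\epsilon$ of either sign, this is a feasible perturbation of $q^*$. The resulting derivative of $\Psi$ depends only on $J$ and $\Lambda$. With $N_i=M_iM_i'$, the derivative of $c$ is $\delta_i\langle J,N_i^2(I-N_i)^{-1}\rangle$.

Since $q^*$ is a maximizer, the derivative of $\alpha\Psi-c$ vanishes. Thus $\Lambda$ determines $N_i^2(I-N_i)^{-1}$. The function $u^2/(1-u)$ is strictly increasing on $[0,1)$, so (12) implies
$$
M_iM_i'=\tilde M_i\tilde M_i' .
$$
By (11), two conditionally independent copies of $Y$ give asymptotically the same posterior mean of $W_iW_i'$. Its conditional variance given $x$ therefore vanishes, and the lower bound is attained. This proves (ii).

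For (iii), put $N=MM'=\tilde M\tilde M'$, and take polar decompositions $M=N^{1/2}O$ and $\tilde M=N^{1/2}\tilde O$. Both $O'O$ and $\tilde O'\tilde O$ are the projection onto $\mathrm{col}(q_2^*\otimes q_1^*)$. Both $OO'$ and $\tilde O\tilde O'$ are the projection onto $\mathrm{col}(N)$. Hence (12) gives $O\Gamma_jO'=\tilde O\Gamma_j\tilde O'$ for $j=0,1$.

The commutation condition and $\Gamma_1=\phi\Gamma_0$ give
$$
O\Gamma_1O'=(O\phi O')(O\Gamma_0O'),
$$
and likewise for $\tilde O$. The last factor is invertible on $\mathrm{col}(N)$. Therefore $O\phi O'=\tilde O\phi\tilde O'$, and $M\phi M'=\tilde M\phi\tilde M'$. Part (iii) follows from (11) as before. ∎

### Proof of Theorem 4

*Step 1: standardization.* Let $x_t$ be the correctly standardized series. Compute the matrix normal maximum likelihood estimator of the covariance from $p=\lceil\sqrt d\rceil$ consecutive observations. Use it to standardize the later observations, and then rotate rows and columns by independent Haar matrices.

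The estimator is equivariant under invertible row and column transformations. The result therefore has the law of
$$
\hat x_t=Rx_t\quad(t\ge1),\qquad R=R_2\otimes R_1=\hat\Sigma(x_{1-p},\dots,x_0)^{-1/2},
$$
with $W$ uniform, whatever the true $W_i$ and $\Sigma_i$ are.

For $p$ standard Gaussian matrices with $d_1\asymp d_2\asymp d$, the estimator exists uniquely and satisfies $\|\hat\Sigma-I\|\le Cp^{-1/2}\log d$ with probability tending to one (Franks et al., 2026). By Theorem 2(i), the same holds for our $p=o(d)$ observations.

Let $\mathcal E$ be the event that the estimator exists uniquely and $\|R-I\|\le d^{-1/8}$. Define a reference model for $\hat x$ by setting $R=I$ off $\mathcal E$. It agrees with the actual data on $\mathcal E$, so it suffices to work in this model. After rescaling the factors, $\|R_i-I\|\le Cd^{-1/8}$.

Let $Z$ be the supremum of $\sum_{t\le T}\langle w_2\otimes w_1,x_t\rangle^2$ over unit vectors $w_1,w_2$. A Gaussian tail bound on nets of the three unit spheres gives $\mathbb EZ\le Cd$ and $\mathbb P(Z>Cd)\le e^{-d}$. This holds under the model and under white noise. Each column of $(R-I)\check W$ is a sum of two product vectors of norm $O(d^{-1/8})$. Hence
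$$
\sup_{\check W}|\log L_{\check W}(\hat x,Y)-\log L_{\check W}(x,Y)|\le Cd^{-1/8}Z. \tag{13}
$$

*Step 2: mixing over cores.* Put a prior $\pi$ on $\theta=(r_1,r_2,a_1,a_2)$. It gives each $(r_1,r_2)$ positive mass and has a positive continuous density on the stationary cores. We condition it on $r_i\le d_i$. Let $\hat P_\theta$, $\hat P_\pi$ and $\hat P_0$ be the reference laws of $\hat x$ under $\theta$, under the mixture, and under white noise.

By data processing, $\mathrm{KL}(\hat P_\theta\|\hat P_{\check\theta})$ is at most the divergence between the two core processes. For $\check\theta$ near $\theta$, this is at most $CT\|\theta-\check\theta\|^2$. Restricting the mixture to a ball of radius $T^{-1/2}$ and using Jensen's inequality gives
$$
\mathrm{KL}(\hat P_\theta\|\hat P_\pi)\le C\log T. \tag{14}
$$

*Step 3: the test.* Standardize with the first $p$ observations, and reject when $\log(d\hat P_\pi/d\hat P_0)>\sqrt T$. The size tends to zero by Markov's inequality.

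Let $\alpha>\alpha_c$. By (13) and the proof of Theorem 2(ii), the event $\{\log L(\hat x)>F(\alpha)d/2\}$ has $\hat P_\theta$-probability tending to one. Its $\hat P_0$-probability is at most $e^{-\gamma d}$ for some $\gamma>0$. Hence $\log(d\hat P_\theta/d\hat P_0)\ge\gamma d/2$ with $\hat P_\theta$-probability tending to one. By (14), $\log(d\hat P_\theta/d\hat P_\pi)=O_P(\log T)$. This proves (i).

*Step 4: forecasting with known $\theta$.* Put $n_0=\lceil(1-\eta)T\rceil$ and $\Phi=W\phi W'$. Let $h$ be good for the ratio $(1-\eta)\alpha$, and consider the first $n_0-\ell$ values of $\hat x$. The variational bound for mutual information and (13) give
$$
\mathcal I(W;\hat x,Y)\ge\mathbb E\log\frac{L_W(\hat x,Y)}{L(\hat x,Y)}\ge\mathcal I(W;x,Y)-o(d).
$$
Conversely, $\hat x$ is a function of $x$ and the $p$ earlier observations. By (6), adding those observations changes the information by $o(d)$.

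The normalized informations therefore have the same limit as functions of $h$. They are concave, so their gradients have the same limit at the good point. The posterior means of $W_i$ given $(\hat x,Y)$ and given the enlarged data thus have the same limiting second moment. Since the conditioning is nested, they differ by $o(1)$ in $L^2$. Consequently the first two limits in (7) hold for the posterior mean given $(\hat x,Y)$.

Use this mean in the construction leading to (10), to forecast at any time $n\in[n_0,T-p]$. Replacing $U'x_t$ by $U'\hat x_t$ changes it by $o(1)$ in $L^2$. Letting $\ell\to\infty$, we obtain
$$
\limsup_d\max_n\mathbb E\|\Phi x_n-\mathbb E(\Phi x_n\mid\hat x_1,\dots,\hat x_n,Y)\|^2\le V(I)-V(q(h)).
$$
The conditional means of $\hat x_{n+1}$ and of $\Phi x_n$ differ by $o(1)$ in $L^2$, because $\|R-I\|\le d^{-1/8}$.

To remove $Y$, note that
$$
\sum_n\mathcal I(Y;\hat x_{n+1}\mid\hat x_1,\dots,\hat x_n)\le\mathcal I(Y;W)\le d\sum_i\operatorname{tr}h_i .
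$$
The average term over $n\in[n_0,T-p]$ is at most $C\eta^{-1}\sum_i\operatorname{tr}h_i$. Apply (8) as in the proof of Theorem 3, and let $h\downarrow0$. Then the mean $m_n$ of the $\hat P_\theta$-predictive law satisfies the bound in (ii), on average over $n$.

*Step 5: forecasting with unknown $\theta$.* We use the averaging device of Yang and Barron (1999). Let $Q_n^\theta$ and $Q_n^\pi$ be the predictive laws under $\hat P_\theta$ and $\hat P_\pi$. By (14), the chain rule and Pinsker's inequality, the average of $\mathbb E\,\mathrm{TV}^2(Q_n^\theta,Q_n^\pi)$ is $O(T^{-1}\log T)$.

Let $[\cdot]$ denote clipping to $[-\log T,\log T]$. Choose $\hat m_n$ to minimize
$$
\sup_{\|v\|=1}\Big|\langle v,\hat m_n\rangle-\int[\langle v,w\rangle]\,Q_n^\pi(dw)\Big| .
$$
This does not involve $\theta$. Comparison with the candidate $m_n$ gives
$$
\|\hat m_n-m_n\|\le4\log T\cdot\mathrm{TV}(Q_n^\theta,Q_n^\pi)+\frac{C\{1+\mathbb E(\|z_{n+1}\|^2\mid\hat x_1,\dots,\hat x_n)\}}{\log T}.
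$$
The mean square of the right side, averaged over $n$, tends to zero.

Finally, draw $n$ uniformly from the integers in $[n_0,T-p]$. Apply the construction to the last $n+p$ observations, and undo the rotation and standardization. By stationarity, this forecast of $X_{T+1}$ satisfies (ii). ∎

### Proof of Corollary 5

The greatest maximizer is invariant under the symmetries in Remark 3. These include rotations of the $k$ components in each mode. It is also invariant under exchange of the two modes. This gives the stated forms of $q_i^*$.

(i) The attenuated process consists of $k^2$ independent scalar processes with $\bar q=p=u^2$. Each has variance $1+sp$. The process $y_t-\rho y_{t-1}$ is MA(1), with variance $1+(1-p)\rho^2$ and first autocovariance $-(1-p)\rho$. Its innovation variance is $\sigma^2(p)$. The formulas now follow from Theorem 3.

We have $1\le\sigma^2\le2$ and $\chi(u)\ge u^2/2$, so $s\beta_c\ge1$. As $s\to\infty$, $\limsup s\beta_c\le2\chi(u)/u^2$ for each $u$, and this bound tends to one as $u\to0$. As $\rho\to0$, expansion of (3) gives $\Psi=\frac12k^2\rho^2u^4\{1+O(\rho)\}$ uniformly in $u$. This yields the last limit.

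(ii) Apart from white noise, the attenuated process consists of $k^2$ independent pairs. In each pair one coordinate is white with unit variance. The other has variance $1+\lambda^2u^2$, and its best predictor is $\lambda uv$ times the previous value of the first. Its innovation variance is therefore $1+\lambda^2u^2(1-v^2)$. This gives the formulas. The limit of $\lambda^2\beta_c$ follows as in (i).

If $\beta\le1$ and $v>0$, the derivative of the objective in $v$ is
$$
\frac{\beta\lambda^2u^2v}{1+\lambda^2u^2(1-v^2)}-\frac v{1-v}<0 .
$$
So $v=0$, and the lower bound in Theorem 3 equals the risk of the zero forecast.

For fixed $\beta$, comparison with the point $(1-\lambda^{-2},0)$ shows that $u\to1$ as $\lambda\to\infty$. If $\beta>1$, then eventually $\beta\lambda^2u^2/(1+\lambda^2u^2)>1$. The derivative above is then positive for small $v>0$, so the maximizer has $v>0$. ∎

## Appendix II: Tensor Models

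Consider a series of tensors of fixed order $m\ge2$, with $d_i/d\to\delta_i\in(0,\infty)$ in every mode. Suppose that (2) and (C1) hold with $W=W_m\otimes\cdots\otimes W_1$, and that $T/d\to\alpha\in(0,\infty)$. This includes the Gaussian reduced-rank version of the tensor autoregression of Li and Xiao (2021), with known separable covariance and fixed cores. Put $\bar q=q_m\otimes\cdots\otimes q_1$, and let all sums and products over modes run from $1$ to $m$.

**Theorem 10.** *With these definitions, Theorems 1, 2 and 3 hold for tensors of order $m$.*

*Proof.* Lemmas 6, 8 and 9 do not depend on the number of modes. Lemma 7, the initial value and the perturbation argument following (12) apply to each mode separately. Concentration of all the $W_i'\tilde W_i$ implies concentration of their Kronecker product.

The number of modes enters in only two other places: the upper bound on $\Psi$ in Step 6 of Theorem 1, and the second moment in Theorem 2. Both bounds remain valid, because a Kronecker product of contractions has norm at most the product of the norms of any two of its factors. ∎
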